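\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title{The null distribution of the signed likelihood ratio determines the exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $G$-transform of Harremo\"es and Tusn\'ady is the signed square root of the likelihood ratio statistic, viewed as an operation on distributions. It makes very different distributions look almost Gaussian, so one may ask how much it forgets and which distributions it can produce. We answer both questions for all distributions whose moment generating function is finite near zero. The transform forgets only location and scale. Its range consists of the distributions for which the Chernoff bound is strict in the interior and, in a weak sense, tight at both ends. Its inverse is continuous. In particular only a Gaussian has a Gaussian $G$-transform. By contrast, the $G^2$-statistic is exactly $\chi^2$-distributed for an infinite-dimensional class of distributions, and we classify them.
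\end{abstract}

\section{What a null distribution reveals}

Suppose that a simple hypothesis is tested within a one-dimensional natural exponential family. A one-sided test can be based on the signed square root of Pearson's $\chi^2$-statistic or on the signed square root $G$ of the likelihood ratio statistic. The first is the standardized observation, so its null distribution determines the family up to location and scale. For $G$ this is far from clear, because the function applied to the observation depends on the distribution that we want to recover.

Harremo\"es and Tusn\'ady \cite{HT} studied the map $X\mapsto G(X)$ under the name $G$-transform. They found that it brings binomial, Poisson and Gamma distributions remarkably close to the standard Gaussian. Their intersection conjecture for binomial distributions follows from inequalities of Zubkov and Serov \cite{ZS}, which go back to \cite{AD}. Negative binomial and inverse Gaussian distributions were treated in \cite{H16}. These papers compute or bound the transform of a given distribution. Here we prescribe the transform and look for the distribution.

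We know of no earlier treatment of this inverse problem, but two lines of work are close to it. One concerns exact versions of asymptotic formulas. The $G^2$-statistic is exactly $\chi^2$-distributed for Gaussian and inverse Gaussian distributions \cite{Shuster}, and the renormalized saddlepoint approximation is exact only for these and for the Gamma distributions \cite{Daniels,BJ}. The other concerns universal bounds. The Chernoff bound states that $P(G(X)\geq w)\leq e^{-w^2/2}$ for $w>0$, and Chardon, Pathak and Zhivotovskiy \cite[Remark 3.1]{CPZ} show that its two-sided version cannot be improved. Brazitikos and Chasapis \cite{BC} study when its exponent is asymptotically correct.

We shall prove that the $G$-transform is a bijection from distributions modulo location and scale onto a set described by the Chernoff bound alone (Theorems \ref{thm:nec}, \ref{thm:unique} and \ref{thm:exist}). We assume only that the moment generating function is finite near zero. Atoms, gaps in the support and non-steep families are allowed. The main idea is to treat the inverse function $G^{-1}$ as the unknown. It solves a monotone fixed point equation whose solutions obey maximum principles.

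\begin{notation}
We write $Z(\beta)=Z_X(\beta)=Ee^{\beta X}$. A \emph{Cram\'er variable} is a non-constant random variable for which $Z$ is finite near $0$. Two variables $X$ and $Y$ have the same \emph{type} if $Y$ is distributed as $cX+d$ with $c>0$. The standard Gaussian has density $\phi$ and distribution function $\Phi$. ``Increasing'' and ``decreasing'' are meant in the weak sense.
\end{notation}

\section{The $G$-transform and its tails}

Let $X$ be a Cram\'er variable with distribution $P_0$, mean $\mu$ and variance $\sigma^2$. Put
\[
D(x)=\sup_\beta\,\bigl(\beta x-\ln Z(\beta)\bigr).
\]
If the exponential family based on $P_0$ has an element $P^x$ with mean $x$, then $D(x)$ is the information divergence $D(P^x\Vert P_0)$.

\begin{definition}[\cite{HT}]
The \emph{$G$-transform} of $X$ is $W=G(X)$, where $G(x)=\operatorname{sgn}(x-\mu)\,(2D(x))^{1/2}$.
\end{definition}

The function $G$ is always the one that belongs to the variable being transformed. The distribution of $W$ depends only on the type of $X$.

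We recall some standard facts about convex conjugates and exponential families \cite{BN}. Let $x_-<x_+$ be the essential infimum and supremum of $X$. On $(x_-,x_+)$ the convex function $D$ is continuously differentiable, and the supremum defining it is attained at $\beta=D'(x)$. Near $\mu$ it is analytic with $D''(\mu)=\sigma^{-2}$. As $x\to x_\pm$ it tends to $-\ln P(X=x_\pm)\in(0,\infty]$, which is also its value at a finite endpoint. Outside $[x_-,x_+]$ it is infinite.

Hence $G$ is an increasing $C^1$-diffeomorphism of $(x_-,x_+)$ onto $J=(w_-,w_+)$, where $w_-<0<w_+$ are the essential infimum and supremum of $W$. Let $r=r_X$ be its inverse, extended by the constant $x_\pm$ from $w_\pm$ outwards if $w_\pm$ is finite. Then $X=r(W)$, $r(0)=\mu$ and $r'(0)=\sigma$. The function
\[
s(w)=D'(r(w))=\frac{w}{r'(w)}
\]
is continuous and increasing on $J$. By convex duality
\begin{equation}
\ln Z(\beta)=\sup_w\,\bigl(\beta r(w)-w^2/2\bigr), \label{dual}
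\end{equation}
and for $\beta=s(w)$ the supremum is attained at $w$. Thus, for $w\in J$, the variable $A_w=s(w)(X-r(w))$ satisfies
\begin{equation}
Ee^{A_w}=e^{-w^2/2},\qquad E\bigl[A_we^{A_w}\bigr]\leq0. \label{tilt}
\end{equation}
The second relation is the first-order condition for $s(w)$ to maximize $\beta r(w)-\ln Z(\beta)$. It is an equality unless $s(w)$ is an endpoint of the domain of $Z$, and in that case $s$ is constant from $w$ outwards. The first relation gives
\begin{equation}
E\bigl[e^{\beta X};W\geq w\bigr]\leq e^{\beta r(w)-w^2/2}\quad\text{for }\beta\leq s(w), \label{trunc}
\end{equation}
because $\beta(X-r(w))\leq A_w$ on this event. The same bound holds for the event $W\leq w$ when $\beta\geq s(w)$.

Finally, for $w\geq0$ the number $r(w)$ is the largest $x$ with $D(x)\leq w^2/2$, so
\begin{equation}
r_X(w)=\inf_{\beta>0}\frac{\ln Z(\beta)+w^2/2}{\beta}, \label{evar}
\end{equation}
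and $r_X(-w)=-r_{-X}(w)$. The expression (\ref{evar}) is known as the entropic value-at-risk \cite{AJ}. It shows that $r$ is a concave function of $w^2$ for $w\geq0$, and that $X\leq Y$ implies $r_X\leq r_Y$ on the whole line.

\begin{definition}
Let $W$ be any random variable, with essential supremum $w_+$. Its upper tail is \emph{admissible} if $w_+>0$,
\begin{equation}
P(W\geq w)<e^{-w^2/2}\quad\text{for }0<w<w_+, \label{chernoff}
\end{equation}
and one of the following holds:
\begin{itemize}
\item $w_+<\infty$ and $P(W=w_+)=e^{-w_+^2/2}$;
\item $w_+=\infty$ and $E[e^{cW^2};W>0]=\infty$ for all $c>1/2$.
\end{itemize}
We call $W$ \emph{admissible} if both $W$ and $-W$ have admissible upper tails.
\end{definition}

\begin{theorem}\label{thm:nec}
The $G$-transform of a Cram\'er variable is admissible.
\end{theorem}

\begin{IEEEproof}
The transform of $-X$ is $-W$, so we need only consider the upper tail. For $0<w<w_+$ we have $e^{A_w}\geq1$ on $\{W\geq w\}$, and the complement has positive probability. Hence (\ref{tilt}) gives (\ref{chernoff}). If $w_+<\infty$ then $w_+^2/2=-\ln P(X=x_+)$, as required.

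Let $w_+=\infty$ and assume that $E[e^{cW^2};W>0]<\infty$ for some $c>1/2$. If $s$ has a finite limit $\beta_+$ then $r(w)\sim w^2/(2\beta_+)$, so $Z(\beta)<\infty$ for $0<\beta<2c\beta_+$. But (\ref{dual}) shows that $Z(\beta)=\infty$ for $\beta>\beta_+$. If $s$ is unbounded then $Z$ is finite on $[0,\infty)$. For a large fixed $v$ and all $\beta>0$, Equation (\ref{dual}) gives
\[
\frac{E[e^{\beta X};W>v]}{Z(\beta)}\leq E\bigl[e^{W^2/2};W>v\bigr]<\frac12 .
\]
This is impossible, since the left side tends to $1$ as $\beta\to\infty$.
\end{IEEEproof}

\section{The uniqueness property}

In this section $X$ and $Y$ are Cram\'er variables with mean zero whose $G$-transforms have the same distribution. We may realize them as
\[
X=a(W),\qquad Y=b(W),
\]
with the same $W$, where $a=r_X$ and $b=r_Y$. Then $a(0)=b(0)=0$. We write $s$ and $A_w$ for the quantities that belong to $X$, and $t$ and $B_w$ for those that belong to $Y$. Note that $b'/a'=s/t$ on $J\setminus\{0\}$.

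\begin{lemma}\label{lem:max}
Let $\lambda>0$. If $b-\lambda a$ attains a global maximum or minimum on $J$, then $Y=\lambda X$ almost surely.
\end{lemma}

\begin{IEEEproof}
Let $h=b-\lambda a$ be extremal at $w$. Then $h(W)-h(w)$ does not change sign; by continuity this includes atoms at $w_\pm$. If $w=0$ it has mean zero, so it vanishes. If $w\neq0$ then $h'(w)=0$ gives $s(w)=\lambda t(w)\neq0$, and therefore
\[
B_w-A_w=t(w)\bigl(h(W)-h(w)\bigr).
\]
Since $Ee^{A_w}=Ee^{B_w}$, the difference vanishes again. Thus $Y-\lambda X$ is constant, and its mean is zero.
\end{IEEEproof}

Lemma \ref{lem:max} does not exclude oscillations of growing amplitude. The next lemma controls the ends of $J$. Its proof uses a combination of three exponentials with prescribed turning points, a device from the theory of Chebyshev systems \cite{KS}.

\begin{lemma}\label{lem:limit}
The ratio $b/a$ has a limit in $[0,\infty]$ at each end of $J$.
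\end{lemma}

\begin{IEEEproof}
By reflection it suffices to consider $w_+$. The claim is clear if $a$ or $b$ is bounded above. Otherwise $w_+=\infty$. If $s$ or $t$ is bounded above then $b'/a'=s/t$ has a limit and l'H\^opital's rule applies. We may therefore assume that $s,t\to\infty$, so that $Z_X$ and $Z_Y$ are finite on $[0,\infty)$.

Suppose that $\liminf b/a<\lambda_1<\lambda_2<\limsup b/a$, and put $\delta=\lambda_2/\lambda_1-1$. Choose $0<w_1<w_3$ such that $\delta w_1^2/2>\ln3$, the ratio $b/a$ exceeds $\lambda_2$ at both points, and its minimum over $[w_1,w_3]$ is less than $\lambda_1$. Let this minimum be attained at $w_2$, and divide $Y$ by the minimal value. After this rescaling
\[
a\leq b\text{ on }[w_1,w_3],\qquad a(w_2)=b(w_2),
\]
and $b(w_i)\geq(1+\delta)a(w_i)$ for $i=1,3$.

Put $s_i=s(w_i)$. Since $a'(w_2)=b'(w_2)$ we have $s_2=t(w_2)$, and (\ref{dual}) gives
\begin{equation}
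Z_X(s_2)=Z_Y(s_2). \label{middle}
\end{equation}
Now let $i\in\{1,3\}$. By Jensen's inequality $s_ia(w_i)-w_i^2/2=\ln Z_X(s_i)\geq0$. Hence $s_i(b(w_i)-a(w_i))\geq\delta w_i^2/2>\ln3$, and
\begin{equation}
Z_Y(s_i)\geq e^{s_ib(w_i)-w_i^2/2}>3Z_X(s_i). \label{outer}
\end{equation}
In particular $0<s_1<s_2<s_3$.

Let $I$ be the largest subinterval of $[0,\infty)$ that contains $[w_1,w_3]$ and on which $a\leq b$. Call its endpoints $u$ and $v$. Then $a(u)=b(u)$, and $a(v)=b(v)$ if $v<\infty$. Consider
\[
g_i(w)=s_ib(w)-w^2/2,\qquad g_i'=b'\cdot(s_i-t).
\]
At a finite endpoint of $I$ we may replace $b$ by $a$, so there $g_i\leq\ln Z_X(s_i)<g_i(w_i)$. As $t$ is increasing, this forces $t(u)\leq s_i$, and $s_i\leq t(v)$ if $v<\infty$. We can therefore apply (\ref{trunc}) to $Y$ at each finite endpoint and obtain
\[
E\bigl[e^{s_iY};W\notin I\bigr]\leq2Z_X(s_i).
\]
Define $\tilde X=X$ if $W\in I$, and $\tilde X=\max(X,Y)$ otherwise. By (\ref{middle}) and (\ref{outer}),
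\begin{equation}
\begin{aligned}
Ee^{s_2\tilde X}&\geq Z_Y(s_2),\\
Ee^{s_i\tilde X}&\leq3Z_X(s_i)<Z_Y(s_i),\quad i=1,3.
\end{aligned} \label{three}
\end{equation}

There are $c_1>0$ and $c_3\geq0$ such that
\[
f(x)=e^{s_2x}-c_1e^{s_1x}-c_3e^{s_3x}
\]
is increasing on the interval $a(I)=b(I)$ and decreasing on each component of its complement. Indeed, if $v<\infty$ the linear equations $f'(a(u))=f'(a(v))=0$ have a solution with $c_1,c_3>0$, and then $e^{-s_2x}f'(x)$ is concave. If $v=\infty$ we take $c_3=0$ and solve $f'(a(u))=0$, and then $e^{-s_2x}f'(x)$ is increasing.

If $W\in I$ then $\tilde X\leq Y$ and both lie in $a(I)$. If $W\notin I$ then $\tilde X\geq Y$ and both lie on the same side of $a(I)$. In either case $f(\tilde X)\leq f(Y)$. But (\ref{three}) gives $Ef(\tilde X)>Ef(Y)$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:unique}
Two Cram\'er variables whose $G$-transforms have the same distribution are of the same type.
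\end{theorem}

\begin{IEEEproof}
Assume that $Y$ is not a positive multiple of $X$. Then $b'/a'$ is not constant, and by Lemma \ref{lem:max} no function $b-\lambda a$ with $\lambda>0$ has a global extremum on $J$.

\emph{Step 1: at each end of $J$, at least one of $a$ and $b$ is unbounded.} Suppose that they have finite limits $a_-$ and $b_-$ at $w_-$. The ratio $(b-b_-)/(a-a_-)$ has a limit in $[0,\infty]$ at $w_+$. This is clear if $a$ or $b$ is bounded above, and follows from Lemma \ref{lem:limit} otherwise. The ratio is not constant, so we can choose $\lambda$ strictly between this limit and the value at some point $w_0$. Then $(b-b_-)-\lambda(a-a_-)$ tends to $0$ at $w_-$, has one sign at $w_0$, and has the opposite sign near $w_+$. Hence it has a global extremum on $J$, which is impossible. The other end is treated by reflection. In particular $J=\mathbb{R}$.

\emph{Step 2: the two limits of $b/a$ coincide.} Otherwise take $\lambda$ strictly between them. Since $a$ changes sign, $b-\lambda a$ has the same strict sign near both ends. It vanishes at $0$, so it has a global extremum, which is again impossible. Call the common limit $\ell$.

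\emph{Step 3: there is a point where the tangent is at least as steep as every chord.} Choose $w_0$ with $L_0=b'(w_0)/a'(w_0)\neq\ell$. Interchanging $X$ and $Y$ if necessary, we may assume that $L_0>\ell$. Then $\ell<\infty$, so by Step 1 the function $a$ is unbounded at both ends, and $b-L_0a\to\mp\infty$ as $w\to\pm\infty$. As in the rising sun lemma, let $v$ maximize $b-L_0a$ on $[w_0,\infty)$, and let $u$ minimize it on $(-\infty,w_0]$. Let $b'/a'$ attain its maximum $L\geq L_0$ over $[u,v]$ at $z$. Then
\begin{equation}
|b(w)-b(z)|\leq L\,|a(w)-a(z)|\quad\text{for all }w. \label{chord}
\end{equation}
On $[u,v]$ this follows by integration. For $w>v$ we add the inequality $b(w)-b(v)\leq L_0(a(w)-a(v))$, and for $w<u$ we add $b(u)-b(w)\leq L_0(a(u)-a(w))$.

\emph{Step 4: conclusion.} If $z=0$ then $|Y|\leq L|X|$, and $X$ and $Y$ have the same sign. Moreover $EY^2=b'(0)^2=L^2EX^2$, so $Y=LX$, contrary to our assumption.

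Let $z\neq0$. If $t(z)$ were an endpoint of the domain of $Z_Y$, then $t$ would be constant from $z$ outwards. We would have $b'/a'=s/t\geq L$ there, and hence $\ell\geq L$, which is false. Therefore $E[B_ze^{B_z}]=0$. With $\psi(x)=(x-1)e^x$, the relations (\ref{tilt}) give
\begin{equation}
E\psi(B_z)=-e^{-z^2/2}\geq E\psi(A_z). \label{psi}
\end{equation}
On the other hand $s(z)=Lt(z)$, so $A_z$ and $B_z$ have the same sign, and $|B_z|\leq|A_z|$ by (\ref{chord}). Since $\psi'(x)=xe^x$, it follows that $\psi(B_z)\leq\psi(A_z)$, with equality only where $A_z=B_z$. By (\ref{psi}) we get $A_z=B_z$ almost surely. Thus $Y-LX$ is constant, and hence zero. This is the final contradiction.
\end{IEEEproof}

The theorem applies equally to a sum of $n$ independent copies of $X$, whose moment generating function $Z^n$ determines $Z$. The null distribution of the signed likelihood ratio, for one parameter value and one given sample size, therefore determines the whole exponential family up to location and scale.

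\section{The link to fixed points}

To realize a given $W$ as a $G$-transform we shall solve the equation $a=r_{a(W)}$. We first solve a truncated version and then pass to the limit by the following lemma. Call a Cram\'er variable \emph{normalized} if $r(0)=0$ and $r(1)-r(-1)=1$. Each type contains exactly one normalized distribution.

\begin{lemma}\label{lem:closed}
Let $W$ be admissible and let $W_n\to W$ almost surely. Let $X_n$ be normalized Cram\'er variables such that, almost surely, $X_n=r_{X_n}(W_n)$ for all large $n$. Then a subsequence of $X_n$ converges almost surely to a normalized Cram\'er variable $X$ with $G(X)=W$. Along this subsequence $Z_{X_n}\to Z_X$ in the interior of the domain of $Z_X$.
\end{lemma}

\begin{IEEEproof}
Write $r_n$ and $Z_n$ for the functions that belong to $X_n$. Monotonicity and concavity in $w^2$ give $|r_n(w)|\leq\max(1,w^2)$, so $\ln Z_n(\pm1/2)\leq1/2$ by (\ref{dual}). As $EX_n=0$, it follows that $\ln Z_n(\beta)\leq C\beta^2$ for $|\beta|\leq1/4$, with an absolute constant $C$. Taking $\beta=|w|/4$ in (\ref{evar}) we get $|r_n(w)|\leq(2+C/4)|w|$ for $|w|\leq1$.

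By Helly's theorem a subsequence of $r_n$ converges pointwise to an increasing function $a$. For $w\geq0$ both $a(w)$ and $-a(-w)$ are concave in $w^2$. Together with the last bound this shows that $a$ is continuous, so the convergence is locally uniform. Therefore $X_n\to X=a(W)$ almost surely. We have $EX=0$ by uniform integrability, and $Z_X(\pm1/2)<\infty$ by Fatou's lemma.

We claim that for every $\beta>0$
\begin{equation}
\ln Z_X(\beta)=M(\beta):=\sup_{w\geq0}\bigl(\beta a(w)-w^2/2\bigr). \label{claim}
\end{equation}
The numbers $\beta>0$ such that $\beta a(v)<v^2/2$ for some $v>0$ form an open interval $(0,\beta_+)$. Fix such $\beta$ and $v$. For large $n$ we have $\beta r_n(v)<v^2/2$, and by concavity $\beta r_n(w)<w^2/2$ for all $w\geq v$. The same holds for $a$. The suprema in (\ref{dual}) and (\ref{claim}) can thus be restricted to $[0,v]$, and $\ln Z_n(\beta)\to M(\beta)<\infty$. Applying this to a slightly larger $\beta$ shows that $e^{\beta X_n}$ is uniformly integrable for large $n$. Hence $Z_n(\beta)\to Z_X(\beta)$, and (\ref{claim}) holds on $(0,\beta_+)$.

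Suppose that $\beta_+<\infty$. Then (\ref{claim}) holds at $\beta_+$ by left continuity, and
\begin{equation}
a(w)\geq\frac{w^2}{2\beta_+}\quad\text{for }w>0. \label{growth}
\end{equation}
We show that $w_+=\infty$. If not, regard $a$ as a concave function of $w^2/2$ and take a supporting line at $w_+^2/2$. By (\ref{growth}) its slope is $1/\beta$ for some $\beta\in(0,\beta_+]$. Since $W$ is admissible, we obtain
\[
Z_X(\beta)=e^{\beta a(w_+)-w_+^2/2}=E\bigl[e^{\beta X};W=w_+\bigr],
\]
although $P(W<w_+)>0$. So $w_+=\infty$. Now (\ref{growth}) and admissibility show that both sides of (\ref{claim}) are infinite for $\beta>\beta_+$. This proves the claim.

For $w>0$ we deduce from (\ref{evar}) that
\[
r_X(w)=\inf_{\beta>0}\frac{M(\beta)+w^2/2}{\beta}=a(w).
\]
In the last equality, $\geq$ holds by the definition of $M$. For $\leq$ we let $1/\beta$ be the slope of a supporting line at $w^2/2$, or let $\beta\to\infty$ if that slope is zero. By reflection $r_X=a$ on the whole line. In particular $X$ is not constant, since (\ref{evar}) would then give $a=0$, and $X$ is normalized.

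Let $v_+>0$ be the essential supremum of $G(X)$. If $v_+<\infty$ then $X=r_X(W)$ equals $x_+$ exactly when $W\geq v_+$, so
\[
P(W\geq v_+)=P(X=x_+)=e^{-v_+^2/2}.
\]
By (\ref{chernoff}) this forces $v_+\geq w_+$. The lower end is treated in the same way. Thus $W$ lies almost surely in the interval on which $G\circ r_X$ is the identity, and $G(X)=W$.
\end{IEEEproof}

\begin{theorem}\label{thm:exist}
Every admissible random variable is the $G$-transform of a Cram\'er variable.
\end{theorem}

\begin{IEEEproof}
Let $W$ be admissible. Put $v_n=w_+$ if $w_+$ is finite and $v_n=n$ otherwise. Likewise put $u_n=w_-$ or $u_n=-n$. The events $W\leq u_n$ and $W\geq v_n$ have positive probability. Consider the increasing functions $f:\mathbb{R}\to[0,1]$ that equal $0$ on $(-\infty,u_n]$ and $1$ on $[v_n,\infty)$. They form a complete lattice in the pointwise order, and $f(W)$ is a Cram\'er variable for each of them.

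Let $Tf$ equal $r_{f(W)}$ on $(u_n,v_n)$ and $f$ elsewhere. Then $T$ maps the lattice into itself, and it preserves order by (\ref{evar}). An order preserving map of a complete lattice has a fixed point \cite{Tarski}; call it $f_n$.

The variable $X_n=f_n(W)$ satisfies $X_n=r_{X_n}(W)$ when $u_n<W<v_n$. If $w_+$ is finite then $P(X_n=1)\geq e^{-w_+^2/2}$, so $r_{X_n}(w_+)=1$ and the identity also holds when $W=w_+$. The same is true at a finite $w_-$. Hence it holds almost surely for all large $n$. It is preserved when $X_n$ is normalized, so Lemma \ref{lem:closed} applies with $W_n=W$.
\end{IEEEproof}

The $G$-transform is thus a bijection from types of Cram\'er variables onto admissible distributions. Its inverse is continuous.

\begin{theorem}\label{thm:cont}
Let $X_n$ and $X$ be Cram\'er variables with mean $0$ and variance $1$. If $G(X_n)\to G(X)$ in distribution, then $X_n\to X$ in distribution, and $Z_{X_n}\to Z_X$ in the interior of the domain of $Z_X$.
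\end{theorem}

\begin{IEEEproof}
First rescale all the variables so that they are normalized. By Skorokhod's representation we may assume that their $G$-transforms converge almost surely. Lemma \ref{lem:closed} applies to every subsequence, and by Theorem \ref{thm:unique} every limit is distributed as $X$. This proves both assertions for the normalized variables. The moment generating functions converge locally uniformly by convexity, and the variances converge as well. We can therefore scale back.
\end{IEEEproof}

\section{When the approximations are exact}

It is noted in \cite{HT} that a Gaussian is transformed into a standard Gaussian. We can now prove the converse, together with a necessary and sufficient condition for the signed form of Wilks' theorem.

\begin{corollary}
If the $G$-transform of a Cram\'er variable $X$ is Gaussian, with any mean and variance, then $X$ is Gaussian. For Cram\'er variables $X_n$ with mean $0$ and variance $1$, the transforms $G(X_n)$ converge in distribution to a standard Gaussian if and only if $Z_{X_n}(\beta)\to e^{\beta^2/2}$ for every real $\beta$.
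\end{corollary}

\begin{IEEEproof}
A Gaussian with variance greater than $1$, or with variance $1$ and non-zero mean, violates (\ref{chernoff}) in at least one tail. If its variance is less than $1$ then $Ee^{cW^2}<\infty$ for some $c>1/2$. So only the standard Gaussian is admissible, and the first statement follows from Theorems \ref{thm:nec} and \ref{thm:unique}.

Necessity in the second statement is Theorem \ref{thm:cont}. Conversely, let the convex functions $\ln Z_{X_n}$ converge pointwise to $\beta^2/2$. Then their conjugates converge pointwise to $x^2/2$, so the increasing functions $G$ converge locally uniformly to the identity. Also $X_n$ converges in distribution to a standard Gaussian, and hence so does $G(X_n)$.
\end{IEEEproof}

For the two-sided statistic the situation is entirely different. The densities that occur below are the skew-symmetric densities that go back to Azzalini \cite{Azzalini}.

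\begin{corollary}\label{cor:chi}
Let $q:\mathbb{R}\to[0,1]$ be measurable with $q(w)+q(-w)=1$, and assume that for both signs and every $\varepsilon>0$
\begin{equation}
\int_0^\infty q(\pm w)\,e^{\varepsilon w^2}\,\mathrm{d}w=\infty. \label{skew}
\end{equation}
Then there is exactly one type of Cram\'er variable $X$ such that $G(X)$ has density $2q\phi$. For this type $2D(X)$ is exactly $\chi^2$-distributed with one degree of freedom. Every Cram\'er variable with the latter property arises in this way, from a function $q$ that is unique up to null sets.
\end{corollary}

\begin{IEEEproof}
The square of $W$ has this $\chi^2$-distribution if and only if $W$ has a density $g$ with $g(w)+g(-w)=2\phi(w)$, that is, $g=2q\phi$ with $q(w)+q(-w)=1$. Then (\ref{chernoff}) holds in both tails, because
\begin{equation}
2\Phi(-w)<e^{-w^2/2}\quad\text{for }w>0. \label{mills}
\end{equation}
Since $W$ has no atoms, it is admissible exactly when (\ref{skew}) holds. Now apply Theorems \ref{thm:nec}, \ref{thm:unique} and \ref{thm:exist}.
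\end{IEEEproof}

The Gaussian corresponds to $q=1/2$. By the density computed in \cite[Lemma 3]{H16}, the inverse Gaussian with mean $1$ and shape parameter $\lambda$ corresponds to
\[
q(w)=\frac12\left(1-\frac{w}{(w^2+4\lambda)^{1/2}}\right).
\]
Condition (\ref{skew}) holds, for instance, whenever $q$ is bounded away from $0$. The classical examples are therefore a single curve in an infinite-dimensional class.

Harremo\"es and Tusn\'ady left open which distributions have the \emph{intersection property}, meaning that
\[
P(X<x)<\Phi(G(x))<P(X\leq x)
\]
at every atom $x$. If the atoms need not be equally spaced, this property puts no restriction on a finite list of point probabilities. One can even make $\Phi(G(x))$ equal to the mid-$p$-value at all interior atoms.

\begin{corollary}
Let $p_1,\dots,p_k$ be positive with sum $1$, where $k\geq2$. Up to location and scale there is exactly one choice of $x_1<\dots<x_k$ such that the variable with $P(X=x_i)=p_i$ satisfies
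\[
\Phi(G(x_i))=p_1+\dots+p_{i-1}+p_i/2\quad\text{for }1<i<k.
\]
This variable has the intersection property.
\end{corollary}

\begin{IEEEproof}
The equations prescribe $w_i=G(x_i)$ for $1<i<k$. Theorem \ref{thm:nec} forces $w_1=-(-2\ln p_1)^{1/2}$ and $w_k=(-2\ln p_k)^{1/2}$. By (\ref{mills}) we have $\Phi(w_1)<p_1/2$ and $\Phi(-w_k)<p_k/2$. Hence the $w_i$ are strictly increasing, and the intersection inequalities hold at all $k$ points.

Let $P(W=w_i)=p_i$. At a positive interior atom we have $P(W\geq w_i)\leq2\Phi(-w_i)<e^{-w_i^2/2}$. Together with the equality at $w_k$ this gives (\ref{chernoff}), and the lower tail is treated in the same way. So $W$ is admissible, and Theorems \ref{thm:unique} and \ref{thm:exist} apply.
\end{IEEEproof}

\section{Discussion}

Some condition on exponential moments is needed. If $Z(\beta)=\infty$ for all $\beta\neq0$, then $D=0$ and the transform forgets everything.

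The close agreement with the Gaussian found in \cite{HT} is a property of the distributions studied there and is not forced by the transform. For example, a mixture of a point mass at $0$ with any positive amount of the standard Gaussian is admissible, and hence is a $G$-transform. A bound that improves on Chernoff's must therefore use further information about $X$.

Corollary \ref{cor:chi} concerns one null hypothesis and one sample size. We do not claim that exactness persists for other members of the exponential family or for sums. The proof of Theorem \ref{thm:cont} uses compactness and gives no rate, and we do not know a quantitative version. We also do not know whether Theorem \ref{thm:unique} has an analogue for families with several parameters.

\end{document}
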